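# A Krylov Proof of the Correspondence Between Functional and Multivariate Envelope Models

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Su, Li and Cook (2023) showed that a Gaussian function-on-function linear regression becomes a multivariate envelope model in coordinates, provided that each of its two envelopes lies in the span of the finitely many orthonormal functions used to form the coordinates. We derive this theorem from a single operator identity, which says that taking coordinates preserves the Krylov sequence generating an envelope. The first term of the sequence gives the multivariate regression, and the span of all the terms gives its envelope. No Karhunen–Loève expansion and no separate argument for minimality are needed. The converse follows in a few lines under an identifiability condition, which is necessary and which is automatic when the predictor coordinates have a nonsingular covariance matrix.

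### KEYWORDS

Covariance operator; Envelope; Function-on-function regression; Krylov subspace; Reducing subspace

## 1. Introduction

An envelope separates the variation that bears on a regression from the variation that does not. Cook et al. (2010) introduced envelopes for the response, Cook et al. (2013) treated the predictor, and Cook and Zhang (2015) combined the two. Su et al. (2023) carried the combined model over to random functions. Their central result, on which both of their estimators rest, converts the functional model into a multivariate one (their Theorem 4) and back (their Theorem 5). This article gives a short, self-contained proof of it.

We first recall the multivariate model. For a bounded self-adjoint operator $A$ on a Hilbert space and a bounded operator $B$ into that space, the envelope $\mathcal E(B;A)$ is the smallest reducing subspace of $A$ containing $\operatorname{ran}(B)$. As $A$ is self-adjoint, a reducing subspace is simply a closed invariant subspace. Write $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$, and put $Q_{\mathcal S}=I-P_{\mathcal S}$.

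Let $\Gamma$ and $\Phi$ be matrices with orthonormal columns. Random vectors $X$ and $Y$ follow the multivariate envelope linear model (MELM) with parameters $(\mu,\Gamma,\eta,\Phi)$ if the following hold.

- **(M1)** $Y=\mu+\Gamma\eta\Phi^\top X+e$, where $e$ has mean zero and is independent of $X$.
- **(M2)** $\mathcal E(\Gamma\eta\Phi^\top;\Sigma_e)=\operatorname{span}(\Gamma)$ and $\mathcal E(\Phi\eta^\top\Gamma^\top;\Sigma_X)=\operatorname{span}(\Phi)$, where $\Sigma$ denotes covariance.
- **(M3)** For $\mathcal S=\operatorname{span}(\Gamma)$ and $\mathcal T=\operatorname{span}(\Phi)$,

$$
\begin{aligned}
&\text{(a)}\ \ Q_{\mathcal S}Y\perp\!\!\!\perp X, &&\text{(b)}\ \ P_{\mathcal S}Y\perp\!\!\!\perp Q_{\mathcal S}Y\mid X,\\
&\text{(c)}\ \ Y\perp\!\!\!\perp Q_{\mathcal T}X\mid P_{\mathcal T}X, &&\text{(d)}\ \ P_{\mathcal T}X\perp\!\!\!\perp Q_{\mathcal T}X.
\end{aligned}\tag{1}
$$

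The substance of the conversion is (M2). Keeping finitely many coordinates replaces a covariance operator by a compression, which in general has different eigenvectors and different reducing subspaces. One has to show that the image of the functional envelope reduces the compression, and also that no smaller subspace will do.

Su et al. (2023) reach their theorem through eigenfunctions. They expand the covariance operators and the regression operator, identify the envelopes of the error and response covariances (their Theorem 2), derive the Karhunen–Loève expansion of the response (their Theorem 3), and expand the regression operator again in the resulting basis. We use none of these steps. We describe $\mathcal E(B;A)$ by its generators $B,AB,A^2B,\dots$ and check that taking coordinates sends generators to generators. This settles the regression equation, reduction and minimality together. The comparison here is with the development in their article; its online supplement, which holds the detailed proofs, was not available to us.

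Both ingredients are known. The link between envelopes and Krylov subspaces appears in Cook et al. (2007, 2013), and Krylov sequences were used for functional data by Delaigle and Hall (2012) and Zhang et al. (2018). That a compression reproduces a Krylov sequence lying in the retained subspace is the principle of moment matching in model reduction (Grimme 1997; Antoulas 2005, chap. 11). Our contribution is to observe that these two facts suffice for the conversion. The closest work since Su et al. (2023) that we know of is Wu et al. (2025, Proposition 3). They pass to coordinates through eigenfunction expansions under a weaker assumption, and note that the predictor envelope can then change.

## 2. Functional Envelope Linear Model

Let $\mathcal H_X$ and $\mathcal H_Y$ be real separable Hilbert spaces, and suppose that

$$
Y=\alpha+BX+\epsilon. \tag{2}
$$

Here $\alpha\in\mathcal H_Y$, the linear operator $B:\mathcal H_X\to\mathcal H_Y$ is bounded, and $X$ and $\epsilon$ are independent, mean-zero, square-integrable Gaussian elements of $\mathcal H_X$ and $\mathcal H_Y$. The functional envelope linear model (FELM) is (2) together with its response and predictor envelopes

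$$
\mathcal S=\mathcal E(B;\Sigma_\epsilon),\qquad \mathcal T=\mathcal E(B^*;\Sigma_X).
$$

We use two elementary lemmas. All proofs are given in the Supplementary Materials at the end of the article.

**Lemma 1.** *If $A$ is bounded and self-adjoint and $B$ is bounded, then $\mathcal E(B;A)$ is the closed linear span of $\operatorname{ran}(A^mB)$, $m=0,1,2,\dots$.*

**Lemma 2.** *Under model (2), the envelopes $\mathcal S$ and $\mathcal T$ satisfy the four relations in (1).*

Lemma 2 is Theorem 1 of Su et al. (2023). We need it only in Euclidean spaces, and only for (M3).

## 3. From FELM to MELM

Let $b=(b_1,\dots,b_k)^\top$ and $c=(c_1,\dots,c_l)^\top$ be orthonormal systems in $\mathcal H_X$ and $\mathcal H_Y$. We make the same assumption as Su et al. (2023, Section 3).

**Assumption 1.** $\mathcal T\subseteq\operatorname{span}(b)$ and $\mathcal S\subseteq\operatorname{span}(c)$.

Define the coordinate maps $U:\mathcal H_X\to\mathbb R^k$ and $V:\mathcal H_Y\to\mathbb R^l$ by

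$$
Uf=(\langle b_j,f\rangle)_{j\le k},\qquad Vg=(\langle c_i,g\rangle)_{i\le l}.
$$

Then $U^*u=u^\top b$, so $UU^*=I_k$ and $U^*U$ is the projection onto $\operatorname{span}(b)$. The corresponding facts hold for $V$ and $c$. Put

$$
\tilde X=UX,\quad \tilde Y=VY,\quad \tilde\epsilon=V\epsilon,\quad \mu=V\alpha,\quad \beta=VBU^*,
$$

so that $\Sigma_{\tilde X}=U\Sigma_XU^*$ and $\Sigma_{\tilde\epsilon}=V\Sigma_\epsilon V^*$.

**Theorem 1.** *Suppose that model (2) and Assumption 1 hold. Take any orthonormal bases $\phi_1,\dots,\phi_s$ of $\mathcal S$ and $\psi_1,\dots,\psi_t$ of $\mathcal T$, and let*

$$
\Gamma=(V\phi_1,\dots,V\phi_s),\qquad \Phi=(U\psi_1,\dots,U\psi_t),\qquad \eta_{ij}=\langle\phi_i,B\psi_j\rangle .
$$

*Then $\beta=\Gamma\eta\Phi^\top$, and $(\tilde X,\tilde Y)$ follows the MELM*

$$
\tilde Y=\mu+\Gamma\eta\Phi^\top\tilde X+\tilde\epsilon
$$

*with envelopes*

$$
\mathcal E(\beta;\Sigma_{\tilde\epsilon})=V\mathcal S=\operatorname{span}(\Gamma),\qquad
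\mathcal E(\beta^\top;\Sigma_{\tilde X})=U\mathcal T=\operatorname{span}(\Phi). \tag{3}
$$

The theorem is read off from the identity

$$
\Sigma_{\tilde\epsilon}^{\,m}\,\beta\,U=V\,\Sigma_\epsilon^{\,m}B,\qquad m=0,1,2,\dots. \tag{4}
$$

Covariances may be singular and eigenvalues may be repeated. Normality is used only for (M3).

Theorem 4 of Su et al. (2023) is the case in which the $\phi_i$ are eigenfunctions of $\Sigma_Y=\operatorname{var}(Y)$ and the $\psi_j$ are eigenfunctions of $\Sigma_X$. They denote these bases by $\phi(I)$ and $\psi(J)$, and our $\eta$ by ${}_{\phi(I)}[B]_{\psi(J)}$. Such bases always exist. Both terms of $\Sigma_Y=\Sigma_\epsilon+B\Sigma_XB^*$ map $\mathcal S$ into itself, and $\Sigma_X$ maps $\mathcal T$ into itself, so it is enough to diagonalize these two finite-dimensional restrictions. Their printed statement has $\eta$ as the first argument of $\mathcal E$ in (3); for the dimensions to match, it must be read as $\Gamma\eta\Phi^\top$, as in their Theorem 5. Their Corollary 1 is the further special case in which $b$ and $c$ also consist of eigenfunctions.

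## 4. From MELM to FELM

To recover $B$ from a multivariate model, the coefficient matrix of that model must be identified. The distribution of $(\tilde X,\tilde Y)$ determines it only on the range of $\Sigma_{\tilde X}$, which accounts for condition (5) below. We write $(f\otimes g)h=\langle g,h\rangle f$.

**Theorem 2.** *Suppose that model (2) and Assumption 1 hold, and that $(\tilde X,\tilde Y)$ follows a MELM with parameters $(\mu',\Gamma',\eta',\Phi')$. Put $\beta'=\Gamma'\eta'\Phi'^\top$. If $\Sigma_{\tilde X}$ is nonsingular, or more generally if*

$$
\beta'u=\beta u\quad\text{for all }u\in\ker\Sigma_{\tilde X}, \tag{5}
$$

*then $\phi'=\Gamma'^\top c$ and $\psi'=\Phi'^\top b$ are orthonormal bases of $\mathcal S$ and $\mathcal T$, and*

$$
B=\sum_{i,j}\eta'_{ij}\,\phi'_i\otimes\psi'_j. \tag{6}
$$

*Conversely, (6) implies (5).*

This is Theorem 5 of Su et al. (2023), where identifiability is left implicit. Nothing is lost by stating (5), because the conclusion implies it. Nor can it be omitted. Take $B=0$ and $k=l=1$, with $b_1\in\ker\Sigma_X$ and $c_1$ not an eigenfunction of $\Sigma_\epsilon$. Then $\tilde X=0$ and $\Gamma'=\eta'=\Phi'=1$ defines a MELM, yet $\operatorname{span}(c_1)$ does not reduce $\Sigma_\epsilon$.

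In the bases $\phi'$ and $\psi'$, the restrictions of $\Sigma_Y$ to $\mathcal S$ and of $\Sigma_X$ to $\mathcal T$ have matrices $\Gamma'^\top\Sigma_{\tilde Y}\Gamma'$ and $\Phi'^\top\Sigma_{\tilde X}\Phi'$. The bases therefore consist of eigenfunctions exactly when these matrices are diagonal. This can always be arranged by replacing $(\Gamma',\eta',\Phi')$ with $(\Gamma'O_1,\,O_1^\top\eta'O_2,\,\Phi'O_2)$ for suitable orthogonal matrices $O_1$ and $O_2$.

## Supplementary Materials

**Proof of Lemma 1.** The closed span contains $\operatorname{ran}(B)$ and is invariant under the bounded operator $A$. Every closed invariant subspace that contains $\operatorname{ran}(B)$ contains each $\operatorname{ran}(A^mB)$, and hence their closed span. ∎

**Proof of Lemma 2.** The elements $P_{\mathcal T}X$, $Q_{\mathcal T}X$, $P_{\mathcal S}\epsilon$ and $Q_{\mathcal S}\epsilon$ are jointly Gaussian. They are uncorrelated, because $X\perp\!\!\!\perp\epsilon$, $\mathcal T$ reduces $\Sigma_X$ and $\mathcal S$ reduces $\Sigma_\epsilon$. Hence they are mutually independent. Since $Q_{\mathcal S}B=0$ and $Q_{\mathcal T}B^*=0$,

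$$
P_{\mathcal S}Y=P_{\mathcal S}\alpha+BP_{\mathcal T}X+P_{\mathcal S}\epsilon,\qquad
Q_{\mathcal S}Y=Q_{\mathcal S}\alpha+Q_{\mathcal S}\epsilon .
$$

Thus $Q_{\mathcal S}Y\perp\!\!\!\perp(X,P_{\mathcal S}Y)$, which gives (a) and (b), and $Q_{\mathcal T}X\perp\!\!\!\perp(Y,P_{\mathcal T}X)$, which gives (c) and (d). ∎

**Proof of Theorem 1.** By Assumption 1, $U^*U$ is the identity on $\mathcal T\supseteq\operatorname{ran}(B^*)$, and $V^*V$ is the identity on $\mathcal S\supseteq\operatorname{ran}(\Sigma_\epsilon^mB)$. The first fact gives $BU^*U=B$ on taking adjoints, so $\beta U=VB$. The second gives

$$
\Sigma_{\tilde\epsilon}\,(V\Sigma_\epsilon^mB)=V\Sigma_\epsilon\,V^*V\,\Sigma_\epsilon^mB=V\Sigma_\epsilon^{m+1}B .
$$

This proves (4) by induction.

Apply $V$ to (2) and use (4) with $m=0$. The result is $\tilde Y=\mu+\beta\tilde X+\tilde\epsilon$, where $\tilde X$ and $\tilde\epsilon$ are independent mean-zero Gaussian vectors.

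Next take ranges in (4). Since $U$ is onto, $\operatorname{ran}(\Sigma_{\tilde\epsilon}^m\beta)=V\operatorname{ran}(\Sigma_\epsilon^mB)$ for every $m$. The spans over $m$ of $\operatorname{ran}(\Sigma_{\tilde\epsilon}^m\beta)$ and of $\operatorname{ran}(\Sigma_\epsilon^mB)$ are finite-dimensional, hence closed, so Lemma 1 yields $\mathcal E(\beta;\Sigma_{\tilde\epsilon})=V\mathcal S$. The same argument with $(B^*,\Sigma_X,V,U)$ in place of $(B,\Sigma_\epsilon,U,V)$ yields $\mathcal E(\beta^\top;\Sigma_{\tilde X})=U\mathcal T$. This proves (3).

Finally, $V$ and $U$ preserve inner products on $\mathcal S$ and $\mathcal T$. So $\Gamma$ and $\Phi$ have orthonormal columns, and

$$
(\Gamma^\top\beta\Phi)_{ij}=\langle V\phi_i,\beta U\psi_j\rangle=\langle V\phi_i,VB\psi_j\rangle=\eta_{ij}.
$$

By (3), $\beta=\Gamma\Gamma^\top\beta\,\Phi\Phi^\top=\Gamma\eta\Phi^\top$. Thus (M1) and (M2) hold, and (M3) is Lemma 2 applied to $(\tilde X,\tilde Y)$. ∎

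**Proof of Theorem 2.** Computing $\operatorname{cov}(\tilde Y,\tilde X)$ from the given MELM and from Theorem 1 shows that $\beta'\Sigma_{\tilde X}=\beta\Sigma_{\tilde X}$. With (5), this gives $\beta'=\beta$. Taking means gives $\mu'=\mu$, so the error of the given MELM is $\tilde\epsilon$ almost surely. By (M2) and (3), $\operatorname{span}(\Gamma')=V\mathcal S$.

The isometry $V^*$ sends the columns of $\Gamma'$ to the entries of $\phi'$, which therefore form an orthonormal basis of $V^*V\mathcal S=\mathcal S$. Likewise $\psi'$ is an orthonormal basis of $\mathcal T$. The right side of (6) is $V^*\beta'U$, and this equals $V^*\beta U=V^*VB=B$.

Conversely, if $B=V^*\beta'U$, then $\beta=VV^*\beta'UU^*=\beta'$, so (5) holds. ∎
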